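# Optimal Intermediate Exponents for Deterministic Gradient Methods with Relative Inexactness in High-Dimensional $\ell_1$ Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth convex minimization when the error in each gradient is at most $\hat\varepsilon$ times the dual norm of that gradient. In the $\ell_1$ setup on $\mathbb R^n$, exact gradients give accuracy $\varepsilon$ in $O(\sqrt{\kappa\ln n})$ calls, where $\kappa=LR_0^2/\varepsilon$. We prove that for $0<\hat\varepsilon\le 1/3$ the deterministic oracle complexity is $\kappa^{1/p_*+o(1)}$, where
$$p_*=\min\Big\{2,\ 1+\frac{2\ln(1/\hat\varepsilon)}{\ln\ln n}\Big\},$$
as $n\to\infty$ with $(\ln n)^{\omega(1)}\le\kappa\le n^{1/3}$. In this regime any fixed relative error, however small, removes the whole polynomial gain of acceleration. The accelerated exponent survives exactly when $\hat\varepsilon\le(\ln n)^{-1/2+o(1)}$, and every intermediate exponent $p\in[1,2]$ is optimal at some noise level. The same result holds for the nuclear norm. The lower bound allows arbitrary queries and exact function values. The upper bound is attained by a nested method that changes the norm from one subproblem to the next and uses no function values.

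## 1 Introduction

Gradients computed in finite precision, or by an inner solver with a relative tolerance, have errors that scale with the gradient itself. Polyak's model [2] for such errors is
$$\|\widetilde\nabla f(x)-\nabla f(x)\|_*\le\hat\varepsilon\|\nabla f(x)\|_* .$$
The basic question is how much of the gap between the rates $N^{-1}$ and $N^{-2}$ can be recovered at a given noise level.

For errors of bounded size, the trade-off between speed and robustness is described by the intermediate methods [3, 4]. They converge as $N^{-p}$, $p\in[1,2]$, in any norm equipped with a prox-function. Kornilov et al. [1] brought this family to the relative model in the Euclidean norm. For $L$-smooth, $\mu$-strongly convex functions they preserved acceleration for $\hat\varepsilon\lesssim\sqrt{\mu/L}$ (see also [5]). In their analysis of the similar triangle method a smaller $p$ gave no extra robustness, and they left the role of $p$ for further study.

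Later work obtained the complexity $\widetilde O(\sqrt\kappa+\hat\varepsilon\kappa)$ [6] and then $\widetilde O(\sqrt\kappa+\hat\varepsilon^2\kappa)$ [7, 8], where $\kappa$ stands for $L/\mu$ or $LR_0^2/\varepsilon$. Vasin and Gasnikov [9] proved a lower bound of order $N^{-2+(2/\pi)\arcsin\hat\varepsilon}$ for linear-span methods. These results are Euclidean, the bounds do not match, and the lower bound is close to the accelerated rate for small $\hat\varepsilon$. In general norms, relative errors have been considered for non-smooth mirror descent [22].

This paper treats the other standard geometry, the $\ell_1$ setup, together with its $\ell_{q'}$ and matrix analogues. Here the noise is measured against the largest coordinate of the gradient, as happens when all coordinates are rounded on a common scale. With exact gradients this setup costs only a factor $\ln n$ in the rate [10]. We show that under relative noise the same factor moves into the exponent.

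Our main result, Theorem 5.1, determines the optimal exponent for deterministic methods when $\hat\varepsilon\le1/3$, $n\to\infty$ and $(\ln n)^{\omega(1)}\le\kappa\le n^{1/3}$. The exponent equals $p\in[1,2]$ at the noise level
$$\hat\varepsilon=(\ln n)^{-(p-1)/2+o(1)} .$$
Thus the intermediate parameter is dictated by the noise and the geometry. At a fixed noise level, a simple non-accelerated method is optimal up to a factor $\kappa^{o(1)}$, even on quadratic functions. We do not determine the Euclidean exponent at a fixed noise level.

The proofs use several known tools:

- accelerated proximal and ball-oracle schemes [13, 14, 23], with the damping of [15];
- accumulating regularizers for making gradients small [16, 17];
- regret bounds from smooth potentials (see [18]);
- resisting oracles and chain functions [19, 20, 11].

The new ingredients are a class of norms closed under passing to subproblems, and a tree construction that hides gradient components at every time scale.

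**Paper organization**

Sect. 2 fixes the assumptions. Sect. 3 presents the method and Sect. 4 the lower bounds. Sect. 5 combines them into the formula for the optimal exponent. The Appendix (Sect. 7) contains the remaining proofs.

## 2 Preliminaries

Let $E$ be a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. We consider
$$\min_{x\in E}f(x).$$
We are given $x^0$ and $R_0$ such that $\|x^0-x^*\|\le R_0$ for some minimizer $x^*$. The goal is a point $y$ with $f(y)-f(x^*)\le\varepsilon$. From now on $\kappa=LR_0^2/\varepsilon\ge1$.

**Assumption 1 (Convexity).** The function $f$ is convex and differentiable.

**Assumption 2 ($L$-smoothness).** $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ for all $x,y$.

**Assumption 3 (Relative noise).** Every oracle answer satisfies
$$\|\widetilde\nabla f(x)-\nabla f(x)\|_*\le\hat\varepsilon\|\nabla f(x)\|_* .$$

**Assumption 4 (Smooth dual norm).** There is $D\ge1$ such that for all $u,v\in E^*$
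$$\|u+v\|_*^2+\|u-v\|_*^2\le2\|u\|_*^2+2D\|v\|_*^2 .$$

For $q\in[2,\infty]$ and $1/q+1/q'=1$, the *$\ell_{q'}$ setup* is $E=\mathbb R^n$ with $\|\cdot\|=\|\cdot\|_{q'}$ and $\|\cdot\|_*=\|\cdot\|_q$. The *Schatten setup* uses the same norms of the singular values of $n\times n$ matrices. The choice $q=\infty$ gives the $\ell_1$ norm and the nuclear norm.

**Proposition 2.1** ([12]). *For $2\le q<\infty$, the $\ell_q$ and Schatten $q$-norms satisfy the inequality of Assumption 4 with constant $q-1$. The function $\frac12\|\cdot\|_{q'}^2$ is $(q'-1)$-strongly convex with respect to $\|\cdot\|_{q'}$.*

A *deterministic method* chooses each query, and its output, as an arbitrary function of the problem parameters and the earlier answers. Our upper bounds use only $\widetilde\nabla f$. Our lower bounds allow the oracle to return the exact value $f(x)$ as well.

## 3 Nested Intermediate Method with Relative Noise in Gradient

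### 3.1 The case $p=1$

The Frank–Wolfe method [21] on an enlarged ball works in every norm.

**Proposition 3.1.** *Let Assumptions 1–3 hold with $\hat\varepsilon\le1/3$. Let $v^t$ minimize $\langle\widetilde\nabla f(x^t),v\rangle$ over $\|v-x^0\|\le3R_0$, and put $x^{t+1}=x^t+\frac2{t+2}(v^t-x^t)$. Then $f(x^N)-f(x^*)\le72LR_0^2/(N+2)$ for $N\ge1$.*

*Proof.* For $u=\nabla f(x^t)$ we have
$$\langle u,v^t-x^0\rangle\le-3R_0(1-2\hat\varepsilon)\|u\|_*\le\langle u,x^*-x^0\rangle .$$
Hence $\delta_t=f(x^t)-f(x^*)$ satisfies $\delta_{t+1}\le\frac t{t+2}\delta_t+\frac{72LR_0^2}{(t+2)^2}$. The claim follows by induction. $\square$

### 3.2 The case $1<p\le2$

Fix $p\in(1,2]$ and an integer $k\ge2$. Put
$$s=\frac{p-1}2,\qquad r=\frac1{1-s},\qquad M=8D^s,\qquad\tau=k^{s-1},\qquad\Lambda=\lceil\log_2(2kD+\log_2\kappa)\rceil .$$
Write $\delta^2h(u;v)=h(u+v)+h(u-v)-2h(u)$ and $h_0(u)=(\|u\|_*/M)^r$.

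A *potential* is an even convex function $h:E^*\to\mathbb R$ such that
$$h(0)=0,\qquad h\ge h_0,\qquad\delta^2h(u;v)\le2\|v\|_*^r\quad\text{for all }u,v.$$
Since $r>1$, every potential is differentiable. Let $|\cdot|_{h,*}$ be the norm with unit ball $\{h\le1\}$, and let $|\cdot|_h$ be its dual norm on $E$. From $h_0\le h\le\|\cdot\|_*^r$ we get
$$\|u\|_*/M\le|u|_{h,*}\le\|u\|_*,\qquad\|x\|\le|x|_h\le M\|x\|.\tag{1}$$
The *localization* of $h$ at $U\in E^*$ is
$$h^U(v)=h_0(v)+\tfrac k4\,\delta^2h(U;\tau v).\tag{2}$$
Lemma 7.1 shows that $h_0$ and all localizations of potentials are potentials.

The method consists of three procedures that call one another. Each works with $F=f+\phi$, where $\phi$ is a known convex function whose Lipschitz constant in $\|\cdot\|$ is denoted by $\operatorname{Lip}\phi$. The *size* of a call plays the role of a condition number.

---

**Algorithm 1.** $\mathtt{Value}(\phi,h,x,\rho,G)$, of size $L\rho/G$.

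**Require:** $\operatorname{Lip}\phi\le MG'$, where $G'=k^sG/36$.

1. Set $b=24k^{-s}\rho$, $A_0=0$, $S_0=0$, $\bar y^0=x$.
2. For $t=1,\dots,k$:
   - Choose $U_t\in\arg\min_U\{h(U)+|S_{t-1}-U|_{h,*}\}$.
   - Set $h_t=h^{U_t}$, $z^t=x-\rho\nabla h(U_t)$ and $x^t=(A_{t-1}\bar y^{t-1}+z^t)/(A_{t-1}+1)$.
   - Set $\rho_t=b/(A_{t-1}+1)$ and $(y^t,\zeta^t,\gamma_t)=\mathtt{Cut}(\phi,h_t,x^t,\rho_t,G')$.
   - Set $g^t=\widetilde\nabla f(y^t)+\zeta^t$ and $S_t=S_{t-1}+\tau g^t/(2\gamma_t)$.
   - Set $a_t=G'/\gamma_t$ and $A_t=A_{t-1}+a_t$.
   - Set $\bar y^t=\big[(1-a_t)A_{t-1}\bar y^{t-1}+a_t(A_{t-1}+1)y^t\big]/A_t$.
3. Return $\bar y^k$.

**Ensure:** $F(\bar y^k)\le F(z)+G\rho$ whenever $|z-x|_h\le\rho$.

---

**Algorithm 2.** $\mathtt{Cut}(\phi,h,x,\rho,G)$.

**Require:** $\operatorname{Lip}\phi\le MG$.

1. Set $y=x$ and choose $\zeta\in\partial\phi(x)$. Let $\lambda$ be the least number $2^jG$, $j=0,1,\dots$, that is at least $2\|\widetilde\nabla f(x)\|_*+MG$.
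2. While $\lambda>G$:
   - Set $\psi=\lambda(|\cdot-x|_h-\rho)_+$ and $(y,\xi)=\mathtt{Grad}(\phi+\psi,h,y,2\lambda\rho,\lambda/8)$.
   - Write $\xi=\zeta+\eta$ with $\zeta\in\partial\phi(y)$ and $\eta\in\partial\psi(y)$.
   - If $|\eta|_{h,*}>3\lambda/8$, return $(y,\zeta,|\eta|_{h,*}+\lambda/8)$. Otherwise halve $\lambda$.
3. Return $(y,\zeta,G)$.

**Ensure:** the output $(y,\zeta,\gamma)$ has $\zeta\in\partial\phi(y)$ and $\gamma\ge G$, and $u=\nabla f(y)+\zeta$ satisfies
$$|u|_{h,*}\le\gamma,\qquad\langle u,x-y\rangle\ge\tfrac\rho2(\gamma-3G).\tag{3}$$

---

**Algorithm 3.** $\mathtt{Grad}(\phi,h,x,\Delta,G)$, of size $\chi=L\Delta/\theta^2$, where $\theta=G/(10\Lambda)$.

**Require:** $\operatorname{Lip}\phi\le16MG$ and $F(x)-\inf F\le\Delta$.

1. Set $i=0$, $\phi_0=\phi$, $\chi_0=\chi$.
2. While $\chi_i>k^2$, perform stage $i$:
   - Set $\chi_{i+1}=\max\{k^2,2^{-2^i}\chi_i\}$ and $\rho=\theta\chi_{i+1}/L$.
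   - Repeat $x^-=x$, $\ x=\mathtt{Value}(\phi_i+4\theta|\cdot-x^-|_h,\,h,\,x^-,\,\rho,\,\theta)$ until $|x-x^-|_h\le\rho/2$.
   - Set $\phi_{i+1}=\phi_i+6\theta|\cdot-x|_h$ and increase $i$ by one.
3. Repeat $x^-=x$, $\ x\in\arg\min_y\{\langle\widetilde\nabla f(x^-),y\rangle+\phi_i(y)+L\|y-x^-\|^2\}$ until $L\|x-x^-\|\le\theta$.
4. Let $\xi\in\partial\phi_i(x)$ be the subgradient in the optimality condition of the last step. Write $\xi=\zeta+\eta$ with $\zeta\in\partial\phi(x)$ and $\eta\in\partial(\phi_i-\phi)(x)$. Return $(x,\zeta)$.

**Ensure:** $\zeta\in\partial\phi(x)$ and $|\nabla f(x)+\zeta|_{h,*}\le G$.

---

The Nested Intermediate Method (`NIM`) is the call
$$\mathtt{Value}\Big(0,\ h_0,\ x^0,\ MR_0,\ \frac{LMR_0}{k^2D\kappa}\Big).$$

**Theorem 3.1.** *Let Assumptions 1–4 hold and $p\in(1,2]$. Suppose that*
$$k^{p-1}\ge2^{28}\Lambda^5,\qquad\hat\varepsilon\le\tfrac1{16}(kD)^{-(p-1)/2}.\tag{4}$$
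*Then `NIM` returns a point $y$ with $f(y)-f(x^*)\le\varepsilon$ after at most $k^4D\,\kappa^\sigma$ oracle calls, where*
$$\sigma=\frac1p\Big(1+\frac{\ln(2^{28}\Lambda^5)}{\ln k}\Big).$$

**Sketch of the proof.** $\mathtt{Value}$ is an accelerated scheme whose mirror step has average regret $O(k^{-s})$ when the $t$-th gradient is measured in the localized norm. By (1), the noise in that norm has relative size $O(\hat\varepsilon M)$, and (4) makes it no larger than the regret.

The $k$ subproblems have radius about $\rho k^{-1-s}$ and gradient scale about $Gk^s$. Their size is therefore smaller by about $k^{1+2s}=k^p$, which gives the exponent $1/p$. The procedures $\mathtt{Cut}$ and $\mathtt{Grad}$ turn guarantees on function values into points with controlled gradients, at the price of a power of $\Lambda$. The full proof is in Subsect. 7.1. $\square$

**`NIM` discussion**

Applying the usual accelerated bound in the original norm at each level would lose a factor $\sqrt D$ per level and change the exponent. Localization avoids this loss, because (1) holds with the same $M$ at every depth.

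Theorem 3.1 also applies to a fixed norm, such as $\ell_{q'}$ with $1<q'\le2$. Take $p=2$ and $k=\lceil(\ln\ln\kappa)^c\rceil$ with $c>5$. As $\kappa\to\infty$, noise $\hat\varepsilon\le(\ln\ln\kappa)^{-c}$ then allows the complexity $\kappa^{1/2+5/(2c)+o(1)}$.

The theorem counts oracle calls. All other steps are convex problems with known data, and we do not estimate their arithmetic cost.

## 4 Lower Bounds with Relative Noise in Gradient

**Theorem 4.1.** *Consider the $\ell_{q'}$ setup with $q\in[2,\infty]$. Let $0<\hat\varepsilon\le1$, and let integers $N\ge1$ and $2\le K\le q$ satisfy $n\ge2^{K+3}(N+2)^2$. For every deterministic method making $N$ calls, there are a quadratic $f$ and a map $\widetilde\nabla f$ satisfying Assumptions 1–3, with $\|x^0-x^*\|\le R_0$, such that the output $y$ has*
$$f(y)-f(x^*)\ge\frac{LR_0^2}{216K}\,N^{-1-2\ln(2/\hat\varepsilon)/\ln K}.\tag{5}$$

**Sketch of the proof.** Arrange the iterations as the leaves of a $K$-ary tree of height $m$. Each node other than the root receives a vector, and siblings realize all sign patterns on a block of coordinates. Since $K\le q$, a linear combination of siblings has almost no cancellation in $\ell_q$. Consequently the vector of their parent, scaled by $\hat\varepsilon/2$, can be omitted from the gradient until all of the parent's iterations are over.

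We compose Nesterov's chain function with weighted sums along the branches. The method discovers one link per call, while the top level of the tree provides a minimizer at distance $O((2/\hat\varepsilon)^{m-1})$. The full proof is in Subsect. 7.2. $\square$

For very small noise we use the lower bound of Guzmán and Nemirovski [11] for exact gradients. They state it for minimization over a ball, so we prove the unconstrained version in Subsect. 7.2.

**Proposition 4.1.** *Consider the $\ell_{q'}$ setup with $q\in[2,\infty]$, $T=N+1$ and $n\ge4T$. Even for $\hat\varepsilon=0$, every deterministic method making $N$ calls has worst-case error at least $LR_0^2/(240\,T^2\max\{2,\ln T\})$.*

**Lower bound discussion**

In the $\ell_1$ setup with $n=N^3$ we may take $K$ of order $\ln N$. For fixed $\hat\varepsilon>0$, the bound (5) is then $LR_0^2N^{-1-o(1)}$, whereas exact gradients give $O(LR_0^2N^{-2}\ln N)$. For finite $q$, the choice $K=\lfloor q\rfloor$ limits all dimension-free guarantees. At fixed noise, their exponent cannot exceed $1+O(1/\ln q)$.

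Both lower bounds transfer to the Schatten setup through $X\mapsto f(\operatorname{diag}X)$. Taking the diagonal does not increase a Schatten norm, and all gradients and oracle answers are diagonal matrices.

## 5 The Optimal Intermediate Parameter

Let $\mathcal N$ be the least number of calls with which some deterministic method guarantees accuracy $\varepsilon$ under Assumptions 1–3.

**Theorem 5.1.** *Consider the $\ell_{q'}$ or the Schatten setup with $q\in[2,\infty]$, and put*
$$D=\min\{q,\ln n\},\qquad p_*=\min\Big\{2,\ 1+\frac{2\ln(1/\hat\varepsilon)}{\ln D}\Big\}.$$
*Along any sequence of parameters such that*
$$0<\hat\varepsilon\le\tfrac13,\quad D\to\infty,\quad\kappa\le n^{1/3},\quad\ln D=o(\ln\kappa),\quad\ln\ln\ln\kappa=o(\ln D),$$
*we have*
$$\mathcal N=\kappa^{1/p_*+o(1)},$$
*whether or not exact function values are available. For the $\ell_1$ and nuclear norms, the last condition follows from the others.*

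*Proof.* It suffices to consider subsequences along which $p_*$ tends to a limit $\bar p\in[1,2]$.

*Upper bound.* If $\bar p=1$, use Proposition 3.1. Otherwise fix $p\in(1,\bar p)$ and $c>0$ with $(1+c)(p-1)<\bar p-1$.

Since $\|u\|_q\le\|u\|_D\le e\|u\|_q$, we may take $\|\cdot\|_D$ as the dual norm. This replaces $(L,R_0,\hat\varepsilon)$ by $(e^2L,R_0,e\hat\varepsilon)$, and Assumption 4 holds by Proposition 2.1.

Take $k=\lceil D^c\rceil$. Then $\Lambda=O(\ln D+\ln\ln\kappa)$, so $\ln\Lambda=o(\ln k)$. Also $\hat\varepsilon\le D^{-(p_*-1)/2}$. Hence (4) eventually holds, $\sigma\to1/p$, and $k^4D=\kappa^{o(1)}$. Theorem 3.1 gives $\mathcal N\le\kappa^{1/p+o(1)}$. Now let $p\uparrow\bar p$.

*Lower bound.* We may assume $N:=\max\{1,\mathcal N\}\le\kappa\le n^{1/3}$. If $\bar p=2$, use Proposition 4.1.

Otherwise take $K=\lfloor D/4\rfloor$. Then $2^K\le n^{1/5}$, so Theorem 4.1 eventually applies. Moreover $1+2\ln(2/\hat\varepsilon)/\ln K\to\bar p$. By (5),
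$$N^{\bar p+o(1)}\ge\kappa/(216K)=\kappa^{1-o(1)}.\qquad\square$$

## 6 Conclusions and future plans

In the high-dimensional regime of Theorem 5.1, the optimal exponent of deterministic methods is determined by $\ln(1/\hat\varepsilon)/\ln D$. It grows linearly in this ratio, from $1$ at constant noise to $2$ at $\hat\varepsilon=D^{-1/2}$.

Our lower bounds do not cover randomized methods or a prescribed rounding rule. We also do not know whether the dependence on $\ln\ln\kappa$ in (4) is necessary. Finally, the $o(1)$ terms decay slowly and the constants of `NIM` are too large for practical use. A single-loop method with the same exponent would be valuable.

## 7 Appendix

### 7.1 `NIM` missing proofs

We use $sr=r-1$, $\tau^r=1/k$, and the following consequences of (4):
$$2\hat\varepsilon M\le k^{-s},\qquad\hat\varepsilon\le\tfrac1{16},\qquad k^s\ge2^{14}\Lambda,\qquad k\ge2^{28},\qquad\tfrac12\le\sigma\le1.\tag{6}$$

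**Lemma 7.1.** *We have $\delta^2h_0(u;v)\le\|v\|_*^r$, so $h_0$ is a potential. If $h$ is a potential, then so is $h^U$ for every $U$.*

*Proof.* Let $a=\|u\|_*$ and $c=\|v\|_*>0$. If $a\ge Dc$, then Assumption 4 and the concavity of $t^{r/2}$ give
$$\|u+v\|_*^r+\|u-v\|_*^r-2a^r\le2(a^2+Dc^2)^{r/2}-2a^r\le rDc^2a^{r-2}\le2D^{r-1}c^r .$$
If $a<Dc$, the left side is at most
$$2(a+c)^r-2a^r\le2r(2Dc)^{r-1}c\le8D^{r-1}c^r.$$
Since $M^r\ge8D^{r-1}$, the first claim follows.

The function $v\mapsto\frac k4\delta^2h(U;\tau v)$ is even, convex, nonnegative and zero at the origin. Its second difference at $v$ in direction $w$ is
$$\tfrac k4\big[\delta^2h(U+\tau v;\tau w)+\delta^2h(U-\tau v;\tau w)\big]\le k\tau^r\|w\|_*^r=\|w\|_*^r .$$
Adding $h_0$ gives a potential. $\square$

**Lemma 7.2.** *Let $S_0=0$ and $S_t=S_{t-1}+\tau v_t$. Define $U_t$ and $h_t$ as in Algorithm 1, and put $w_t=\nabla h(U_t)$. Then $|w_t|_h\le1$. If $|v_t|_{h_t,*}\le1$ for all $t\le k$, then*
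$$\Big|\sum_{t=1}^kv_t\Big|_{h,*}-\sum_{t=1}^k\langle v_t,w_t\rangle\le5k^{1-s}.$$

*Proof.* By the optimality of $U_t$, the vector $w_t$ is a subgradient of the norm $|\cdot|_{h,*}$. Hence $|w_t|_h\le1$.

Let $\bar h(S)=\min_U\{h(U)+|S-U|_{h,*}\}$, so that $\bar h(0)=0$. Convexity gives $h(U)\ge|U|_{h,*}-1$, and therefore $\bar h(S)\ge|S|_{h,*}-1$.

From $h_t(v_t)\le1$ and (2) we get $\delta^2h(U_t;\tau v_t)\le4/k$. Together with $h(U_t-\tau v_t)\ge h(U_t)-\tau\langle v_t,w_t\rangle$, this yields
$$\bar h(S_t)\le h(U_t+\tau v_t)+|S_{t-1}-U_t|_{h,*}\le\bar h(S_{t-1})+\tau\langle v_t,w_t\rangle+4/k .$$
Sum over $t$ and divide by $\tau$. $\square$

A call is *correct* if it terminates and its output satisfies the **Ensure** line. In Lemmas 7.3–7.5 we consider a call that meets its requirements. We assume that each call it makes is correct provided that call meets its own requirements. This assumption is removed afterwards by induction.

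**Lemma 7.3.** *$\mathtt{Value}$ is correct.*

*Proof.* The calls to $\mathtt{Cut}$ meet their requirement, so $0<a_t\le1$ and (3) holds for $u^t=\nabla f(y^t)+\zeta^t\in\partial F(y^t)$. By (1),
$$\|\nabla f(y^t)\|_*\le M\gamma_t+MG'\le2M\gamma_t.$$
Hence, by (6),
$$\|g^t-u^t\|_*\le k^{-s}\gamma_t.\tag{7}$$
In particular, $v_t=g^t/(2\gamma_t)$ satisfies $|v_t|_{h_t,*}\le1$.

Fix $z$ with $|z-x|_h\le\rho$. We have $a_tg^t=2G'v_t$ and $\|z^t-z\|\le2\rho$. Lemma 7.2 and (7) give
$$\sum_{t=1}^ka_t\langle u^t,z^t-z\rangle\le10k^{1-s}G'\rho+2k^{1-s}G'\rho=\tfrac12kbG'.\tag{8}$$

The point $\bar y^t$ is a convex combination of $\bar y^{t-1}$ and $y^t$. Using convexity, the definition of $x^t$, and (3), we obtain
$$\begin{aligned}
A_tF(\bar y^t)-A_{t-1}F(\bar y^{t-1})-a_tF(z)
&\le a_t\big[A_{t-1}(F(y^t)-F(\bar y^{t-1}))+F(y^t)-F(z)\big]\\
&\le a_t(A_{t-1}+1)\langle u^t,y^t-x^t\rangle+a_t\langle u^t,z^t-z\rangle\\
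&\le\tfrac12bG'(3a_t-1)+a_t\langle u^t,z^t-z\rangle .
\end{aligned}$$
Summing and applying (8) gives $A_k(F(\bar y^k)-F(z))\le\frac32bG'A_k=G\rho A_k$. $\square$

**Lemma 7.4.** *$\mathtt{Cut}$ is correct. Let $J$ be the number of its calls to $\mathtt{Grad}$, and let $\lambda_*$ be the value of $\lambda$ in the last of them. Then*
$$\gamma\le\tfrac98\lambda_*,\qquad J\le\log_2\big(36M(1+L\rho/\lambda_*)\big).$$

*Proof.* Since $M\ge8$, the loop is entered at least once. Write $u=\nabla f(y)+\zeta$. We show that at each test of the loop condition
$$|y-x|_h\le\rho,\qquad|u|_{h,*}\le\lambda.\tag{9}$$
Initially this follows from $\|\nabla f(x)\|_*\le2\|\widetilde\nabla f(x)\|_*$.

Suppose (9) holds. Then $\psi(y)=0$, and for all $z$
$$F(z)+\psi(z)\ge F(y)-\lambda(|z-x|_h+\rho)+\lambda(|z-x|_h-\rho)=F(y)-2\lambda\rho .$$
Also $\operatorname{Lip}(\phi+\psi)\le2M\lambda$. So the call to $\mathtt{Grad}$ meets its requirements, and the new point satisfies $|u+\eta|_{h,*}\le\lambda/8$.

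Every $\eta\in\partial\psi(y)$ satisfies $|\eta|_{h,*}\le\lambda$ and $\langle\eta,y-x\rangle=|\eta|_{h,*}|y-x|_h$. It vanishes if $|y-x|_h<\rho$, and it has norm $\lambda$ if $|y-x|_h>\rho$. There are two cases.

- If $|\eta|_{h,*}\le3\lambda/8$, then (9) holds with $\lambda/2$ in place of $\lambda$.
- Otherwise $|y-x|_h\ge\rho$, and $\gamma=|\eta|_{h,*}+\lambda/8>\lambda/2\ge G$. We have $|u|_{h,*}\le\gamma$ and $\langle u,x-y\rangle\ge(|\eta|_{h,*}-\lambda/8)\rho\ge\gamma\rho/2$, which gives (3).

If step 3 is reached, then (9) with $\lambda=G$ gives (3). At both exits $\gamma\le9\lambda_*/8$.

Finally, (9) before the last call implies $\|\nabla f(x)\|_*\le2M\lambda_*+L\rho$. The initial value of $\lambda$ is therefore
$$2^{J-1}\lambda_*\le8\|\nabla f(x)\|_*+2MG\le18M\lambda_*+8L\rho .\qquad\square$$

**Lemma 7.5.** *A call to $\mathtt{Grad}$ of size $\chi\le2^{2^\Lambda}$ is correct and has at most $\Lambda$ stages. Stage $i$ makes at most $2\chi_i/\chi_{i+1}$ calls to $\mathtt{Value}$, each of size $\chi_{i+1}$. Step 3 uses at most $k^2+1$ oracle calls.*

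*Proof.* As long as $\chi_i>k^2$, we have $\chi_i=2^{1-2^i}\chi$. Hence there are at most $\Lambda$ stages. Every regularizer used has Lipschitz constant at most
$$\Gamma:=16MG+6\Lambda M\theta=166\Lambda M\theta\le Mk^s\theta/36,$$
so the calls to $\mathtt{Value}$ meet their requirement.

Put $F_i=f+\phi_i$. We claim that at each test of the loop condition in step 2
$$F_i(x)-\inf F_i\le\theta^2\chi_i/L.\tag{10}$$
For $i=0$ this is the requirement of $\mathtt{Grad}$. Consider a call to $\mathtt{Value}$ in stage $i$, and let $H=F_i+4\theta|\cdot-x^-|_h$. Its output satisfies
$$H(x)\le H(z)+\theta\rho\quad\text{whenever }|z-x^-|_h\le\rho.\tag{11}$$

If $|x-x^-|_h>\rho/2$, then $z=x^-$ gives $F_i(x)\le F_i(x^-)-\theta\rho$. Since $\theta\rho=\theta^2\chi_{i+1}/L$, this happens at most $\chi_i/\chi_{i+1}$ times.

If $|x-x^-|_h\le\rho/2$, then (11) covers the ball of radius $\rho/2$ around $x$. Convexity along rays from $x$ gives
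$$H(z)\ge H(x)-\theta\rho-2\theta|z-x|_h\quad\text{for all }z.$$
Hence $F_i(z)+6\theta|z-x|_h\ge F_i(x)-\theta\rho$, which is (10) for $i+1$.

Now consider an iteration of step 3. Let $d=\|x-x^-\|$, $g=\widetilde\nabla f(x^-)$ and $e=g-\nabla f(x^-)$. The optimality condition provides $\xi\in\partial\phi_i(x)$ with
$$\|g+\xi\|_*=2Ld,\qquad\langle g+\xi,x-x^-\rangle=-2Ld^2 .$$
By (6), $\|e\|_*\le2\hat\varepsilon\|g\|_*\le2\hat\varepsilon(\Gamma+2Ld)\le(\theta+Ld)/4$. If $Ld>\theta$, then
$$F_i(x)-F_i(x^-)\le-2Ld^2+\|e\|_*d+\tfrac L2d^2\le-Ld^2\le-\theta^2/L .$$
By (10) this happens at most $k^2$ times.

In the last iteration, $\|\nabla f(x)+\xi\|_*\le3Ld+\|e\|_*\le4\theta$. Since $|\eta|_{h,*}\le6\Lambda\theta$, we get $|\nabla f(x)+\zeta|_{h,*}\le10\Lambda\theta=G$. $\square$

**Full proof of Theorem 3.1**

Let $P(\chi)=4k^2(1+\chi)^\sigma$. We prove the following for calls that meet their requirements and have size $\chi\le2^{2^\Lambda}$.

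- **(G)** $\mathtt{Grad}$ is correct and uses at most $P(\chi)$ oracle calls.
- **(V)** If $\chi\ge k^2$, then $\mathtt{Value}$ is correct and uses at most $k^2\chi^\sigma/(2\Lambda)$ oracle calls.

For $\chi\le k^2$, $\mathtt{Grad}$ makes no recursive calls, and (G) follows from Lemma 7.5. The next two steps complete the induction.

*Step 1: (G) for all sizes up to $\chi/2$ implies (V) for size $\chi$.*

In iteration $t$ of $\mathtt{Value}$, a call to $\mathtt{Grad}$ with parameter $\lambda$ has size $12800\Lambda^2L\rho_t/\lambda$. We have $\lambda\ge2G'$, $\rho_t\le b$ and $Lb/G'=864k^{-2s}\chi$. So this size is at most $2^{23}\Lambda^2k^{-2s}\chi\le\chi/2$. Lemmas 7.4 and 7.3 now give correctness.

Let $X_t$ be the size of the last call to $\mathtt{Grad}$ in iteration $t$. The earlier calls have sizes $X_t/2,X_t/4,\dots$. By Lemma 7.4, the number of calls is
$$J\le9+\log_2D+\log_2(1+X_t)\le9+\log_2D+2(1+X_t)^\sigma .$$
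Since $\frac12\le\sigma\le1$, we have $\sum_{j<J}(1+2^{-j}X_t)^\sigma\le J+3.5X_t^\sigma$. Including its two direct queries, iteration $t$ therefore costs at most
$$(15+\log_2D)P(X_t)\le\Lambda P(X_t).$$

Lemma 7.4 also gives $\lambda_*\ge8\gamma_t/9$, so
$$X_t\le14400\Lambda^2\frac{L\rho_t}{\gamma_t}\le2^{24}\Lambda^2k^{-2s}\chi\,\frac{a_t}{A_{t-1}+1}.$$
The inequality $a\le\log_2(1+a)$ on $[0,1]$ yields
$$\sum_{t=1}^k\frac{a_t}{A_{t-1}+1}\le\log_2(A_k+1)\le\Lambda .$$
Because $\chi\ge k^2\ge k^p$, the mean $\bar X$ of the $X_t$ satisfies $1+\bar X\le2^{25}\Lambda^3k^{-p}\chi$. By the concavity of $P$, the total cost is at most
$$k\Lambda P(\bar X)\le2^{27}\Lambda^4k^{3-p\sigma}\chi^\sigma=\frac{k^2\chi^\sigma}{2\Lambda},$$
where we used $k^{p\sigma-1}=2^{28}\Lambda^5$.

*Step 2: (V) for all sizes in $[k^2,\chi]$ implies (G) for size $\chi$.*

Correctness follows from Lemma 7.5. Stage $i$ costs at most
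$$\frac{k^2}\Lambda\chi_i^\sigma\Big(\frac{\chi_i}{\chi_{i+1}}\Big)^{1-\sigma}\le\frac{k^2}\Lambda(2\chi)^\sigma\,2^{(1-2\sigma)2^i}\le\frac{2k^2}\Lambda\chi^\sigma .$$
The total is at most $2k^2\chi^\sigma+k^2+1\le P(\chi)$.

*Conclusion.* `NIM` is a call to $\mathtt{Value}$ of size $k^2D\kappa$, which lies in $[k^2,2^{2^\Lambda}]$ by the choice of $\Lambda$. By (V) it uses at most $k^4D\kappa^\sigma$ oracle calls. Since $|\cdot|_{h_0}=M\|\cdot\|$, its ball contains $x^*$. Its error is at most $LM^2R_0^2/(k^2D\kappa)\le\varepsilon$, because $M^2\le64D$. $\square$

### 7.2 Lower bound missing proofs

We take $x^0=0$ and $T=N+1$. The queries are denoted by $x^1,\dots,x^N$ and the output by $x^T$.

**Lemma 7.6.** *For any $j$ vectors in $\mathbb R^a$ there is $\xi\in[-1,1]^a$ that is orthogonal to all of them and has at most $j$ coordinates different from $\pm1$. If the all-ones vector is among them, then each of the values $+1$ and $-1$ occurs in $\xi$ at least $a/2-j$ times.*

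*Proof.* Take a vertex of the intersection of the cube with the orthogonal complement of the given vectors. At least $a-j$ of the cube constraints are active there. If the coordinates sum to zero, the numbers of entries $+1$ and $-1$ differ by at most $j$. $\square$

**Full proof of Theorem 4.1**

*The tree.* Put $\beta=\hat\varepsilon/2$ and choose $m\ge1$ with $K^{m-1}<T\le K^m$. For $0\le j\le m$, the nodes of level $j$ are the nonempty sets
$$((i-1)K^j,\,iK^j]\cap\{1,\dots,T\},\qquad i=1,2,\dots$$
Nodes of different levels are regarded as distinct. Write $j(I)$ for the level of $I$, and $I_j(t)$ for the node of level $j$ containing $t$.

Each node $J$ of positive level has at most $K$ children, which form the set $\operatorname{ch}J$. Give it a private block $B_J$ of $b=2^{K+2}(T+1)$ coordinates. There are at most $T+m\le2T$ such nodes, so the blocks fit into $\mathbb R^n$.

*The vectors.* For each $I\in\operatorname{ch}J$ we choose $\hat\xi_I\in[-1,1]^{B_J}$ immediately after the method announces $x^{\max I}$. Suppose $I$ is the $i$-th child. A *cell* is the set of coordinates of $B_J$ on which the earlier siblings take a prescribed pattern from $\{\pm1\}^{i-1}$. For $i=1$ the only cell is $B_J$. On each cell, apply Lemma 7.6 to the all-ones vector and the restrictions of $x^1,\dots,x^{\max I}$. Outside the cells put $\hat\xi_I=0$.

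A cell of size $a$ produces two cells of size at least $a/2-(T+1)$. After $i\le K$ children, every sign pattern therefore occupies at least
$$2^{-i}b-2(T+1)\ge2^{-K-1}b$$
coordinates. Let $\xi_I=b^{-1/q}\hat\xi_I$, extended by zero to $\mathbb R^n$. Then
$$\langle\xi_I,x^t\rangle=0\quad\text{for }t\le\max I,\tag{12}$$
and for all real numbers $c_I$
$$\frac12\sum_{I\in\operatorname{ch}J}|c_I|\le\Big\|\sum_{I\in\operatorname{ch}J}c_I\xi_I\Big\|_q\le\sum_{I\in\operatorname{ch}J}|c_I|.\tag{13}$$
For the left inequality, restrict the sum to the cell matching the signs of the $c_I$ and to the opposite cell, and use $2^{-K/q}\ge1/2$.

*The function.* Define
$$u_t=\sum_{j=0}^{m-1}\beta^j\xi_{I_j(t)},\qquad y_t(x)=\langle u_t,x\rangle\quad(1\le t\le T),\qquad y_0=\frac{\beta^{m-1}R_0}3,$$
$$f(x)=\frac L{12K}\sum_{t=1}^T\big(y_t(x)-y_{t-1}(x)\big)^2 .$$
This is a convex quadratic function. For $d\in\mathbb R^T$ and $d(I)=\sum_{t\in I}d_t$ we have
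$$\sum_{t=1}^Td_tu_t=\sum_{j(I)<m}\beta^{j(I)}d(I)\,\xi_I.\tag{14}$$

*Smoothness.* Let $Wc=\sum_t(c_t-c_{t+1})u_t$ for $c\in\mathbb R^T$, with $c_{T+1}=0$. The Hessian of $f$ is $\frac L{6K}WW^\top$. The blocks are disjoint and $q\ge2$, so (13), (14) and the Cauchy–Schwarz inequality give
$$\|Wc\|_q^2\le K\sum_{j=0}^{m-1}\beta^{2j}\sum_{j(I)=j}(c_{\min I}-c_{\max I+1})^2\le\frac{4K}{1-\beta^2}\|c\|_2^2\le6K\|c\|_2^2 .$$
By duality, $\|WW^\top x\|_q\le6K\|x\|_{q'}$. Hence Assumption 2 holds.

*A minimizer.* Let $C$ be the all-plus cell in the block of the root, and put
$$x^*=\frac{R_0\,b^{1/q}}{3|C|}\mathbf 1_C .$$
Then $\langle\xi_I,x^*\rangle$ equals $R_0/3$ for the children of the root and $0$ for all other nodes. So $y_t(x^*)=y_0$ for all $t$, and $f(x^*)=0$. Moreover,
$$\|x^*\|_{q'}=\frac{R_0}3\Big(\frac b{|C|}\Big)^{1/q}\le\frac{R_0}3\,2^{(K+1)/q}\le R_0 .$$

*The answers.* Consider the query $x^t$. By (12), all numbers $y_i(x^t)$ are determined by vectors already chosen, and $y_i(x^t)=0$ for $i\ge t$. So $f(x^t)$ is known. Also $\nabla f(x^t)=\sum_id_iu_i$ with known coefficients, and $d_i=0$ for $i>t$.

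The oracle returns $f(x^t)$ and the part $g$ of the right side of (14) formed by the nodes with $\max I\le t$. This answer does not depend on later choices.

We check Assumption 3 for the final function $f$. An omitted node with $d(I)\ne0$ contains $t$ and is not a leaf. It is therefore one of the nodes $I_j(t)$, $1\le j<m$, whose vectors lie in different blocks. Put
$$\omega_j=\beta^{j-1}\sum_{I\in\operatorname{ch}I_j(t)}|d(I)|,\qquad1\le j<m.$$
By (13), the restriction of $\nabla f(x^t)$ to $B_{I_j(t)}$ has norm at least $\omega_j/2$. The term of the node $I_j(t)$ has norm at most $\beta^j|d(I_j(t))|\le\beta\omega_j$. Consequently
$$\|g-\nabla f(x^t)\|_q\le\beta\|\omega\|_q\le2\beta\|\nabla f(x^t)\|_q=\hat\varepsilon\|\nabla f(x^t)\|_q .$$
If a query repeats an earlier one, the oracle repeats its earlier answer instead. At points never queried, set $\widetilde\nabla f=\nabla f$. This defines a single map satisfying Assumption 3.

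*The error.* By (12), $y_T(x^T)=0$. The $T$ differences in $f(x^T)$ thus sum to $-y_0$, and
$$f(x^T)\ge\frac{Ly_0^2}{12KT}=\frac{LR_0^2\,\beta^{2(m-1)}}{108KT}.$$
Since $K^{m-1}\le N$ and $T\le2N$, this implies (5). $\square$

**Proof of Proposition 4.1**

We adapt the construction of [11]. Put $\nu=\max\{2,\ln T\}$, $\nu'=\nu/(\nu-1)$ and $c_t=2(2T-t)$. For $y\in\mathbb R^T$ define
$$\Phi(y)=\max\Big\{\langle d,y+c\rangle-\tfrac12\|d\|_{\nu'}^2:\ d\ge0,\ \sum_td_t\le1\Big\}.$$
This function is convex and nonnegative, and its gradient is the maximizer $d$. By Proposition 2.1 and $T^{1/\nu}\le e$, the gradient is $e^2\nu$-Lipschitz from $\ell_\infty$ to $\ell_1$.

After $x^t$ is announced, use Lemma 7.6 to choose $\xi_t\in[-1,1]^n$ orthogonal to $x^1,\dots,x^t$ and to $\xi_1,\dots,\xi_{t-1}$, with $\|\xi_t\|_2^2\ge n-2T\ge n/2$. Put $y_t(x)=n^{-1/q}\langle\xi_t,x\rangle$ and $f(x)=\Phi(y(x))$. Since $\|n^{-1/q}\xi_t\|_q\le1$, the function $f$ is $L$-smooth with $L=e^2\nu$.

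At $x^t$ we have $y_i=0$ for all $i\ge t$. The partial derivatives of $\frac12\|d\|_{\nu'}^2$ lie in $[0,1]$ on the feasible set, while $c_t-c_i\ge2$ for $i>t$. Moving mass from coordinate $i>t$ to coordinate $t$ would increase the objective, so the maximizer has $d_i=0$ for $i>t$. Thus the exact value and gradient at $x^t$ depend only on $\xi_1,\dots,\xi_t$.

The point $x^*=-4Tn^{1/q}\sum_t\xi_t/\|\xi_t\|_2^2$ has $y_t(x^*)=-4T$ for all $t$, so $f(x^*)=0$. Also
$$\|x^*\|_{q'}\le n^{1/2-1/q}\|x^*\|_2\le4T\sqrt{2T}=:R_0 .$$
Finally, $y_T(x^T)=0$ gives
$$f(x^T)\ge c_T-\tfrac12\ge T\ge\frac{LR_0^2}{240\,\nu T^2}.$$
Rescaling the argument and the values of $f$ gives the claim for arbitrary $L$ and $R_0$. $\square$
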